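\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\A}{\mathbb A}
\newcommand{\Hd}{\mathcal H^1}
\newcommand{\bu}{\mathbf u}
\newcommand{\bju}{\mathbf{ju}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Energy minimizing maps and Gilbert--Steiner networks\\ without calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baldo, Le, Massaccesi and Orlandi identified the least energy of maps from $\R^d$ into a product of spheres, with prescribed point singularities, with the cost of an optimal Gilbert--Steiner network, provided that the network is calibrated. We prove this identity for all configurations of points. It holds for an explicit energy in their class and, if $d\ge3$ and there are at least four points, for the $(d-1)$-Dirichlet energy of a smooth metric on the target which does not depend on the positions of the points. The latter result extends to all closed $(d-2)$-connected targets of dimension larger than $2(d-1)$. We also show that the identity does not hold throughout their class of energies, for any $d\ge2$ and any exponent $\alpha\in[0,1)$.
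\end{abstract}

\section{Introduction}

By a theorem of Brezis, Coron and Lieb \cite{BCL}, the least Dirichlet energy of a map $\R^3\to\Sp^2$ with prescribed point singularities is $8\pi$ times the length of a minimal connection. Almgren, Browder and Lieb \cite{ABL} explained this formula by observing that almost every level set of such a map is a connection. Baldo, Le, Massaccesi and Orlandi \cite{BLMO} obtained an analogue in which the target is a product of spheres and the connection is a branched network, under the hypothesis that an optimal network admits a calibration. The purpose of this paper is to dispense with that hypothesis, and to pass from products of spheres to more general targets.

Fix $d,n\ge2$, $\alpha\in[0,1]$ and distinct points $P_1,\dots,P_n\in\R^d$. The Gilbert--Steiner problem with sink $P_n$ is
$$
\inf\Big\{I_\alpha(L)=\int_L\theta^\alpha\,d\Hd:\ L=\bigcup_{i<n}\lambda_i,\ \ \lambda_i\text{ an arc from $P_i$ to }P_n,\ \ \theta=\sum_{i<n}\mathbf 1_{\lambda_i}\Big\}.\leqno{(I)}
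$$
For $\alpha=0$ it is the Steiner tree problem. Let $\psi$ be the $\ell^{1/\alpha}$ norm on $\R^{n-1}$. Following Marchese and Massaccesi \cite{MM1,MM2}, $(I)$ has the same value as the Plateau problem
$$
\inf\Big\{\M(T):\ \partial T=\sum_{i<n}e_i(\delta_{P_n}-\delta_{P_i})\Big\}\leqno{(M)}
$$
for rectifiable $1$-currents with coefficients in $(\Z^{n-1},\psi)$. We denote this value by $\inf\M$.

Throughout, we write
\[
k=d-1,\qquad c_d=k^{-k/2},\qquad \alpha_{d-1}=\mathcal H^k(\Sp^k).
\]
Let $H_i$ be the set of maps in $W^{1,k}_{\rm loc}(\R^d;\Sp^k)$ which are constant outside some ball and have distributional Jacobian $\frac{\alpha_{d-1}}d(\delta_{P_i}-\delta_{P_n})$. For an energy $\E$ we consider
$$
\inf\big\{\E(\bu):\ \bu=(u_1,\dots,u_{n-1})\in H:=H_1\times\dots\times H_{n-1}\big\}.\leqno{(H)}
$$
The main theorem of \cite{BLMO} states that, if $\E$ is \emph{suitably related} to the mass (Definition \ref{def:suit}) and a minimizer of $(M)$ admits a calibration, then
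\begin{equation}\label{eq:main}
\inf_H\E=\alpha_{d-1}\inf\M=\alpha_{d-1}\inf I_\alpha .
\end{equation}
Whether \eqref{eq:main} holds without a calibration when $0\le\alpha<1$ is left open in \cite[Remark 2]{BLMO}. The hypothesis is a real restriction: for $\alpha=0$ it fails at the vertices of a regular pentagon, see Bonafini and Oudet \cite[Example 2.2]{BO} and Carioni and Pluda \cite{CP}.

To state our results, let $ju_i$ be the pre-Jacobian of $u_i$, let $\nu_i(x)$ be the number of indices $l$ with $u_l(x)=u_i(x)$, and set
\[
\A(\bu)=\int_{\R^d}\sum_{i<n}\nu_i^{\alpha-1}|ju_i|\,dx,\qquad
\E_*(\bu)=c_d\int_{\R^d}\sum_{i<n}\nu_i^{\alpha-1}|\nabla u_i|^{k}\,dx .
\]
Fix $p\in\Sp^k$. Let $W\subset(\Sp^k)^{n-1}$ be the bouquet of spheres formed by the points whose components different from $p$ are all equal.

\begin{theorem}\label{thm1}
Let $d,n\ge2$ and $\alpha\in[0,1]$.
\begin{enumerate}
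\item[(a)] For every suitably related energy $\E$ and all $P_1,\dots,P_n$, the infimum of $\E$ over the $W$-valued maps in $H$ is $\alpha_{d-1}\inf I_\alpha$.
\item[(b)] The energy $\E_*$ is suitably related and satisfies \eqref{eq:main} for all $P_1,\dots,P_n$. So does every suitably related energy $\E\ge\A$.
\item[(c)] If $d\ge3$ and $n\ge4$, there is a smooth function $a:(\Sp^k)^{n-1}\to(0,\infty)$, depending only on $d,n,\alpha$, such that for all $P_1,\dots,P_n$
\[
\inf_{\bu\in H}\ c_d\int_{\R^d}a(\bu)\,|\nabla\bu|^{d-1}\,dx=\alpha_{d-1}\inf I_\alpha .
\]
\end{enumerate}
\end{theorem}

The energy in (c) is the ordinary $(d-1)$-Dirichlet energy for a metric conformal to the product metric. In particular, the Steiner problem in $\R^3$ is an exact harmonic map problem, for a target which depends only on the number of points.

This phenomenon is not special to products of spheres. Let $d\ge3$, let $N$ be a closed $(k-1)$-connected manifold, and choose generators $g_1,\dots,g_m$ of $\pi_k(N)$ and weights $w_1,\dots,w_m>0$. Given charges $z_1,\dots,z_n\in\pi_k(N)$ with sum zero, put
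\begin{equation}\label{eq:L}
\mathbb L(P,z)=\inf\Big\{\sum_s w_{l(s)}|s|:\ \sum_s g_{l(s)}(\delta_{A_s}-\delta_{B_s})=\sum_{i=1}^n z_i\delta_{P_i}\Big\}.
\end{equation}
The infimum is over finite families of oriented segments $s=[A_s,B_s]$, of length $|s|$, with labels $l(s)\in\{1,\dots,m\}$; repetitions are allowed. Thus $\mathbb L$ is the value of the polyhedral Plateau problem with coefficients in $\pi_k(N)$, for the weighted word norm. Let $\mathcal C(P,z)$ be the set of maps in $W^{1,k}_{\rm loc}(\R^d;N)$ which are constant outside a ball, continuous away from the points $P_i$, and of class $z_i$ on small spheres around $P_i$.

\begin{theorem}\label{thm2}
Let $d\ge3$ and let $N$ be a closed $(d-2)$-connected manifold with $\dim N>2(d-1)$. For every choice of generators and weights there is a smooth Riemannian metric $h$ on $N$ such that, for all $n$, all points and all charges,
\[
\inf_{u\in\mathcal C(P,z)}\ c_d\int_{\R^d}|\nabla u|_h^{d-1}\,dx=\alpha_{d-1}\,\mathbb L(P,z).
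\]
If $d=3$, such a metric exists in every conformal class.
\end{theorem}

Here $\pi_k(N)$ may have torsion, which real differential forms do not detect. For general targets, energies and connections with coefficients in $\pi_k(N)$ have been compared up to multiplicative constants, see Pakzad and Rivi\`ere \cite{PR} and Canevari and Orlandi \cite{CO}. The point of Theorem \ref{thm2} is the exact equality, with a prescribed norm.

Our last result shows that some restriction on the maps or on the energy, as in Theorem \ref{thm1}(a) and (b), is unavoidable. It concerns the model energy $\E_0$ of \cite{BLMO}, with the convention specified in \eqref{eq:E0}.

\begin{theorem}\label{thm3}
For every $d\ge2$ and $\alpha\in[0,1)$ there are $n$ and a nonempty open set of configurations $(P_1,\dots,P_n)$ for which the suitably related energy $\E_0$ satisfies
\[
\inf_H\E_0<\alpha_{d-1}\inf\M .
\]
In particular, for these configurations no minimizer of $(M)$ admits a calibration.
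\end{theorem}

\begin{remark}
The proofs build on several known ideas. The upper bounds use the dipoles of \cite{BCL}. Theorem \ref{thm1}(a),(b) adapts the coarea argument of \cite{ABL,ABO}, by slicing all the components at the same level. Metrics which are large away from chosen submanifolds were used to prescribe stable norms by Babenko and Balacheff \cite{BB}, following Hedlund, and to calibrate submanifolds by Zhang \cite{Zh}. We need a bound by integral rather than real currents, and in Theorem \ref{thm2} we obtain it by averaging singular projections, a device found in \cite{HKL,Haj,PR}. The pentagon of \cite{BO} gives a half-integer current cheaper than every network when $\alpha=0$. The example behind Theorem \ref{thm3} is a different one, which works for all $\alpha<1$. It is modelled on cost allocation games with empty core, which Megiddo \cite{Meg} exhibited for Steiner trees.
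\end{remark}

Section \ref{sec2} collects the facts we need on currents, Jacobians and dipoles. Section \ref{sec3} deals with networks and constructs the example. The three theorems are proved in Section \ref{sec4}.

\section{Preliminaries and notation}\label{sec2}

\subsection{Currents with coefficients in $\Z^{n-1}$}

For $I\subset\{1,\dots,n-1\}$ let $e_I=\sum_{i\in I}e_i$. Then $\psi(e_I)=|I|^\alpha$, with the convention $0^\alpha=0$ also for $\alpha=0$. A rectifiable $1$-current with coefficients in $\Z^{n-1}$ is a tuple of integer rectifiable $1$-currents. If it is carried by $\Sigma$ with multiplicity $\theta:\Sigma\to\Z^{n-1}$, its mass is $\int_\Sigma\psi(\theta)\,d\Hd$.

A tuple $X=\sum_ie_i\otimes X_i$ of $L^1$ vector fields is a current with real coefficients. Its mass is the integral of a norm of $X(x)$, and this norm takes the value $\psi(\theta)|\xi|$ at $\theta\otimes\xi$. See \cite[Section 2.1]{BLMO}.

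\subsection{Jacobians and energies}

For $v\in W^{1,k}_{\rm loc}(\R^d;\Sp^k)$, the pre-Jacobian $jv$ is the vector field corresponding to the $k$-form $v^*{\rm vol}_{\Sp^k}$, and the distributional Jacobian is $\frac1d\dv jv$. We use three standard facts, see \cite{BCL,ABO}.
\begin{itemize}
\item[(J1)] The vector $jv$ lies in the kernel of $\nabla v$, its length is the coarea factor of $v$, and $|jv|\le c_d|\nabla v|^k$.
\item[(J2)] If $v$ is continuous outside a finite set, then $\dv jv=\alpha_{d-1}\sum_x\deg(v,x)\delta_x$.
\item[(J3)] If $N$ is a closed submanifold of a Euclidean space, $u\in W^{1,k}_{\rm loc}(\R^d;N)$, and $\omega$ is a smooth exact $k$-form on $N$, then $u^*\omega$ is closed in the sense of distributions.
\end{itemize}
For (J3), extend a primitive of $\omega$ to a compactly supported form on the ambient space and mollify $u$. The pull-backs are closed and converge in $L^1_{\rm loc}$.

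Write $\bju=\sum_ie_i\otimes ju_i$. We state \cite[Definition 13]{BLMO} for integral functionals, so that its local condition can be summed over disjoint sets, as is done in \cite{BLMO}.

\begin{definition}\label{def:suit}
An energy $\E(\bu)=\int f(\bu,\nabla\bu)\,dx$, with $f\ge0$ Borel, is \emph{suitably related} if:
\begin{itemize}
\item[(i)] $\M(\bju)\le\E(\bu)$ for all $\bu\in H$;
\item[(ii)] whenever, on an open set $U$, the components with index in $I$ equal one map $v$ and the others are constant, we have $\int_Uf(\bu,\nabla\bu)\le c_d|I|^\alpha\int_U|\nabla v|^k$;
\item[(iii)] $\E(u)=c_d\int|\nabla u|^k$ if there is only one component.
\end{itemize}
\end{definition}

The example given in \cite[Proposition 14]{BLMO} is
\begin{equation}\label{eq:E0}
\E_0(\bu)=c_d\int_{\R^d}\min_{\mathcal I}\sum_{I\in\mathcal I}|I|^\alpha|\nabla u_I(x)|^k\,dx,
\end{equation}
where $\mathcal I$ ranges over the partitions of $\{1,\dots,n-1\}$ such that $ju_i(x)=ju_l(x)$ whenever $i,l$ lie in the same block. The general definition in \cite{BLMO} does not specify the representative $u_I$. We take $u_I=u_{\min I}$, as in the two-component example worked out there. Minimizing over the representatives gives a smaller energy, for which Theorem \ref{thm3} holds as well. For $d=2$ the choice is irrelevant, since $|\nabla u_i|=|ju_i|$.

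\begin{prop}\label{prop:Estar}
For $\bu\in H$ we have $\M(\bju)\le\A(\bu)\le\E_*(\bu)$, and $\M(\bju)=\A(\bu)$ if $\bu$ takes values in $W$. The energy $\E_*$ is suitably related.
\end{prop}

\begin{proof}
Partition the indices according to the values $u_i(x)$. Since $\nabla u_i=\nabla u_l$ a.e.\ on $\{u_i=u_l\}$, at a.e.\ point we have, summing over the blocks,
\[
\bju=\sum_Ie_I\otimes ju_I,\qquad \sum_I|I|^\alpha|ju_I|=\sum_i\nu_i^{\alpha-1}|ju_i| .
\]
The triangle inequality and (J1) give the two inequalities. If $\bu$ takes values in $W$, at most one block contributes, because $\nabla u_i=0$ a.e.\ on $\{u_i=p\}$. This gives the equality. Property (ii) holds for $\E_*$ because $\nu_i\ge|I|$ on $U$ for $i\in I$, and (iii) is clear.
\end{proof}

\subsection{Dipoles}

Let $s=[A,B]$ be a segment with unit direction $\tau$. Write $x=A+t\tau+x^\perp$ and identify $\tau^\perp$ isometrically with $\R^k$. For $\delta>0$ define the \emph{pencil}
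\[
U_s=\{0<t<|s|,\ |x^\perp|<r(t)\},\qquad r(t)=\delta\min\{t,|s|-t\}.
\]
Let $\varphi$ be a Lipschitz map from the closed unit ball $B^k$ to a closed Riemannian manifold. In $U_s$ put $u=\varphi(\xi)$, where $\xi=x^\perp/r(t)$. Since $|\partial_tu|\le\delta|\nabla_{x^\perp}u|$,
\begin{equation}\label{eq:dip}
\int_{U_s}|\nabla u|^k\le(1+\delta^2)^{k/2}\,|s|\int_{B^k}|\nabla\varphi|^k .
\end{equation}
If the target is $\Sp^k$ and $J\varphi$ is the signed Jacobian of $\varphi$, then for one of the two orientations of $\tau^\perp$
\begin{equation}\label{eq:flux}
ju=r^{-k}J\varphi(\xi)\,(\tau+r'\xi),\qquad
\dv(\mathbf 1_{U_s}ju)=\Big(\int_{B^k}J\varphi\Big)(\delta_A-\delta_B).
\end{equation}
The second formula follows from the first by integrating along the lines $\xi=\,$const. The other orientation changes both signs.

If $\varphi$ is constant on $\partial B^k$, we extend $u$ by that constant and call it a \emph{dipole}. It belongs to $W^{1,k}_{\rm loc}$ and, with the orientation above, has class $[\varphi]$ around $A$ and $-[\varphi]$ around $B$. For every $\varepsilon>0$, truncating the inverse stereographic projection as in \cite{BCL} gives a Lipschitz map of degree one
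\begin{equation}\label{eq:bubble}
\varphi_\varepsilon:(B^k,\partial B^k)\to(\Sp^k,p),\qquad c_d\int_{B^k}|\nabla\varphi_\varepsilon|^k\le\alpha_{d-1}+\varepsilon .
\end{equation}

We call a finite family of segments \emph{embedded} if any two of them meet at most at a common endpoint. For small $\delta$ the closures of their pencils then meet only at these endpoints. Every finite family of labelled segments can be made embedded, with the same boundary and an arbitrarily small increase in length: bend each segment slightly at a generic point, and subdivide at the intersections.

\section{Gilbert--Steiner problems and half-integer networks}\label{sec3}

Let $K$ be a nonempty compact set and let $Z=(Z_i)$ be a finite list of points, possibly with repetitions. Let $c(Z;K)$ be the infimum of $\int\theta^\alpha d\Hd$, where $\theta=\sum_i\mathbf 1_{\lambda_i}$ and $\lambda_i$ is a polygonal arc from $Z_i$ to $K$. By \cite{MM1,MM2} and polygonal approximation (see \cite[Sections 3 and 4]{BLMO}),
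\begin{equation}\label{eq:MM}
\inf\M=\inf I_\alpha=c(P_1,\dots,P_{n-1};\{P_n\}).
\end{equation}
We record three elementary properties.
\begin{itemize}
\item[(N1)] The function $c$ is Lipschitz in each $Z_i$, and in $K$ for the Hausdorff distance. Nearest point projection onto a plane or a half-plane does not increase the cost of a family of arcs.
\item[(N2)] It suffices to consider families in which two arcs that meet coincide from then on.
\item[(N3)] If $|\sum_{i\in I}\xi_i|\le|I|^\alpha$ for all $I$, then $c(Z;\{0\})\ge\sum_i\xi_i\cdot Z_i$.
\end{itemize}
Property (N1) follows from the monotonicity and subadditivity of $t\mapsto t^\alpha$. For (N2), view the union of the arcs as a finite graph and give each edge $s$ the weight $\theta_s^{\alpha-1}|s|$. Reroute all the arcs along a shortest path forest to the set of their endpoints in $K$. The new multiplicities satisfy $\sum_s\theta_s^{\alpha-1}(\theta_s'-\theta_s)|s|\le0$. Since $(\theta')^\alpha\le\theta^\alpha+\alpha\theta^{\alpha-1}(\theta'-\theta)$, the cost does not increase. For (N3), take a family as in (N2), write each $Z_i$ as a sum of edge vectors, and estimate edge by edge.

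In the rest of this section $0\le\alpha<1$ and we work in $\R^2$.

\begin{example}\label{ex}
We construct a polygonal tree $K$ whose edges meet at angles at least $\pi/2$, a triple $X=(X_1,X_2,X_3)$ and a number $\kappa<2$ with the following properties. Each pair of points of $X$ can be joined to a vertex of $K$ by a Y-shaped network of cost $\kappa$, but
\begin{equation}\label{eq:core}
c(X;K)\ge1+\kappa>\tfrac32\kappa .
\end{equation}

Define $\beta_0\in(0,\pi/3]$ by $2\cos\beta_0=2^\alpha$. For $0<\beta\le\beta_0$ consider the equilateral triangle with vertices
\[
X_{1,2}=(\cos\beta,\pm\sin\beta),\qquad X_3=(\cos\beta+\sqrt3\sin\beta,0).
\]
We estimate the cost of joining subsets of $X$ to the origin. A single point costs at least $1$. The pair $X_1,X_2$ costs exactly $\kappa:=2\cos(\beta_0-\beta)$. Indeed, this is the cost of the network branching at $(\cos\beta-\sin\beta\cot\beta_0,0)$, and (N3) with $\xi_{1,2}=(\cos\beta_0,\pm\sin\beta_0)$ gives the same lower bound.

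For the other subsets, first let $\beta=\beta_0$ and take $\xi_{1,2}=(\cos2\beta_0,\pm\sin2\beta_0)$, $\xi_3=(1,0)$. These unit vectors are admissible in (N3), because
\[
|\xi_1+\xi_3|=|\xi_2+\xi_3|=2^\alpha,\quad |\xi_1+\xi_2|=2|\cos2\beta_0|\le2^\alpha,\quad |\xi_1+\xi_2+\xi_3|=4^\alpha-1\le3^\alpha .
\]
Hence a pair containing $X_3$ costs at least $2\cos\beta_0+\sqrt3\sin\beta_0>2$. The triple costs at least $3\cos\beta_0+\sqrt3\sin\beta_0$, which exceeds $3$ if $\alpha>0$. If $\alpha=0$, the triple also costs more than $3$, since the unique Steiner tree of the triangle has length $3$ and does not contain the origin. By continuity we can fix $\beta<\beta_0$ for which these costs still exceed $2$ and $3$ respectively. Then $\kappa<2$.

Consider the ray $(-\infty,0]\times\{0\}$ and its rotations by $\pm2\pi/3$ about the centre of the triangle. Draw a regular hexagon with the same centre, such that the rays cross three of its sides at their midpoints, and so large that it encloses $X$ at distance more than $3$. Let $K$ consist of the parts of the rays inside the hexagon, together with its boundary minus one open side not crossed by a ray.

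To prove \eqref{eq:core}, take a family as in (N2). An arc ending on the hexagon already costs more than $3$. If there is none, group the arcs by their endpoints. Different groups are disjoint, so their costs add. Projection onto $\{x_1\ge0\}$ fixes $X$ and sends the first ray to the origin. By (N1) and symmetry, a group of one, two or three arcs therefore costs at least $1$, $\kappa$ or $3$ respectively. This proves \eqref{eq:core}.
\end{example}

To return to a single sink, we force the network to contain $K$ approximately, by means of additional sources. We write $Z+MQ$ for the list $Z$ followed by $M$ copies of $Q$.

\begin{lemma}\label{lem:cable}
Let $0<\alpha<1$. Let $K$ be compact, and let $Q\notin K$ have a unique nearest point $Q'$ in $K$. For every list $Z$, as $M\to\infty$,
\[
c(Z+MQ;K)\ge M^\alpha|Q-Q'|+c(Z;K\cup[Q,Q'])-o(1).
\]
\end{lemma}

\begin{proof}
Take a family as in (N2) whose cost is within $1/M$ of the infimum. The copies of $Q$ follow one arc $\lambda$. The cost is at most $M^\alpha|Q-Q'|+c(Z;K)+1$, so $\Hd(\lambda)\to|Q-Q'|$. By the uniqueness of $Q'$, the arc $\lambda$ converges to $[Q,Q']$ in the Hausdorff distance. Stopping the other arcs when they first meet $K\cup\lambda$ shows that the cost is at least $M^\alpha\Hd(\lambda)+c(Z;K\cup\lambda)$. We conclude by (N1).
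\end{proof}

A \emph{double network} from $Z$ to a point $P$ is a finite family of oriented segments $s=[A_s,B_s]$, with repetitions allowed and with sets of labels $I_s$, such that
\begin{equation}\label{eq:double}
\sum_{s:\,i\in I_s}(\delta_{A_s}-\delta_{B_s})=2(\delta_{Z_i}-\delta_P)\qquad\text{for every }i.
\end{equation}
Its cost is $\frac12\sum_s|I_s|^\alpha|s|$.

\begin{prop}\label{prop:gap}
For every $\alpha\in[0,1)$ there are a point $P\in\R^2$, a list $Z$ of distinct points of $\R^2\setminus\{P\}$, and a planar double network from $Z$ to $P$ of cost less than $c(Z;\{P\})$.
\end{prop}

\begin{proof}
Both costs change little when the sources move slightly, so we may allow coincident points. Take $K,X,\kappa$ from Example \ref{ex} and let $P$ be a vertex of the hexagon. The list $Z$ will consist of $X$ and a list $C$ of points of $K$. For $x\in K$, let $\mu(x)$ be the number of points of $C$ whose path to $P$ in $K$ contains $x$.

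Take the three Y-shaped networks and two copies of $K$ oriented towards $P$. Each point of $C$ follows its path to $P$ in both copies. Each $X_i$ belongs to two of the Y-shaped networks; from the end of one it continues in the first copy of $K$, and from the end of the other in the second. This double network has cost at most $\frac32\kappa+\int_K(\mu+3)^\alpha d\Hd$. By \eqref{eq:core}, it suffices to find, for each $\varepsilon>0$, a list $C$ with
\begin{equation}\label{eq:goal}
c(Z;\{P\})\ge c(X;K)+\int_K(\mu+3)^\alpha d\Hd-\varepsilon .
\end{equation}

Let $\alpha>0$. Subdivide the edges of $K$ finely and add the pieces one at a time, moving away from $P$. We obtain trees $K_0=\{P\}$ and $K_l=K_{l-1}\cup[Q_l',Q_l]$, with $K_m=K$. Since all angles are at least $\pi/2$ and nonadjacent edges are at positive distance, $Q_l'$ is the unique point of $K_{l-1}$ nearest to $Q_l$. Let $C$ contain $M_l$ copies of $Q_l$, where $M_m,M_{m-1},\dots,M_1$ are chosen in this order. We take $M_l$ so large that the error in Lemma \ref{lem:cable}, applied to $K_{l-1}$, $Q_l$ and $X+\sum_{i>l}M_iQ_i$, is at most $\varepsilon/2m$, and that
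\[
\big((M_l+\dots+M_m+3)^\alpha-M_l^\alpha\big)|Q_l-Q_l'|\le\varepsilon/2m .
\]
The latter is possible because $\alpha<1$. On the $l$-th piece $\mu\le M_l+\dots+M_m$ almost everywhere, so summing over $l$ gives \eqref{eq:goal}.

Let $\alpha=0$. Take finite sets $C_h\subset K$ converging to $K$, and corresponding networks $L_h$ which are optimal up to $1/h$. A subsequence converges in the Hausdorff distance to a continuum $L\supset K$. By Go\l\k{a}b's theorem in its local form \cite[Section 3]{DT}, $\liminf\Hd(L_h\cap O)\ge\Hd(L\cap O)$ for every open set $O$. If $O$ is the $\eta$-neighbourhood of $K$, the right-hand side is at least $\Hd(K)$. Stopping the arcs from $X$ when they reach $\overline O$ gives $\Hd(L_h\setminus O)\ge c(X;K)-3\eta$. Adding the two bounds gives \eqref{eq:goal}.
\end{proof}

\section{Proofs of the main results}\label{sec4}

\subsection{Level sets}

The lower bound in \cite{BLMO} goes through the mass of $\bju$. This current is an integral of competitors for $(M)$, and its mass may be smaller than the integral of their masses. The latter integral is exactly $\A(\bu)$.

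\begin{prop}\label{prop:slice}
For every $\bu\in H$ there are competitors $T_y$ for $(M)$, defined for a.e.\ $y\in\Sp^k$, such that $\A(\bu)=\int_{\Sp^k}\M(T_y)\,dy$. In particular $\A(\bu)\ge\alpha_{d-1}\inf\M$.
\end{prop}

\begin{proof}
There is a set $\Omega$ of full measure which is a countable union of Borel sets, on each of which $\bu$ and $\nabla\bu$ agree with a $C^1$ map and its gradient. Removing a null set, we may assume that on $\Omega$ the equality $u_i(x)=u_l(x)$ implies $\nabla u_i(x)=\nabla u_l(x)$. The sets
\[
\Sigma^i_y=\{x\in\Omega:\ u_i(x)=y,\ ju_i(x)\ne0\}
\]
are countably $1$-rectifiable, and the coarea formula gives
\begin{equation}\label{eq:coarea}
\int_{\R^d} f\,|ju_i|\,dx=\int_{\Sp^k}\int_{\Sigma^i_y}f\,d\Hd\,dy
\end{equation}
for bounded Borel $f$. In particular they have finite length for a.e.\ $y$. Let $T^i_y$ be the current carried by $\Sigma^i_y$, with multiplicity one and orientation $ju_i/|ju_i|$.

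We compute its boundary as in \cite{ABO}. Let $\zeta\in C_c^\infty(\R^d)$, and let $\chi\in C^\infty(\Sp^k)$ have mean $\bar\chi$. The form $(\chi-\bar\chi){\rm vol}_{\Sp^k}$ is exact, so \eqref{eq:coarea} and (J3) give
\[
\int_{\Sp^k}\chi(y)\,\partial T^i_y(\zeta)\,dy=\int\chi(u_i)\,ju_i\cdot\nabla\zeta=\bar\chi\int ju_i\cdot\nabla\zeta=\big(\zeta(P_n)-\zeta(P_i)\big)\int_{\Sp^k}\chi .
\]
Letting $\zeta$ vary in a countable $C^1$-dense set, we find $\partial T^i_y=\delta_{P_n}-\delta_{P_i}$ for a.e.\ $y$. Thus $T_y=(T^1_y,\dots,T^{n-1}_y)$ is a competitor for $(M)$.

Let $x\in\Sigma^i_y$. By the choice of $\Omega$, we have $x\in\Sigma^l_y$ exactly when $u_l(x)=u_i(x)$, and then the two orientations agree. So $T_y$ has multiplicity $e_I$ at $x$, with $|I|=\nu_i(x)$. Hence
\[
\M(T_y)=\sum_i\int_{\Sigma^i_y}\nu_i^{\alpha-1}d\Hd,
\]
and we conclude by \eqref{eq:coarea}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a) and (b)]
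In both cases $\E(\bu)\ge\A(\bu)$ for the maps under consideration, by Proposition \ref{prop:Estar} and Definition \ref{def:suit}(i). Proposition \ref{prop:slice} gives the lower bounds.

For the upper bounds, take an embedded polygonal tree as in (N2), oriented towards $P_n$, and let $I_s$ be the set of sources using the edge $s$. In $U_s$ let $u_i$ be the dipole built from $\varphi_\varepsilon$ if $i\in I_s$, and let $u_i=p$ otherwise. Outside the pencils let all the components equal $p$. Then $\bu$ takes values in $W$, and $\bu\in H$ by \eqref{eq:flux}. By Definition \ref{def:suit}(ii), \eqref{eq:dip} and \eqref{eq:bubble},
\[
\E(\bu)\le(1+\delta^2)^{k/2}(\alpha_{d-1}+\varepsilon)\sum_s|I_s|^\alpha|s| .
\]
Let $\delta,\varepsilon\to0$ and use \eqref{eq:MM}.
\end{proof}

\subsection{Metrics adapted to a family of spheres}\label{sec:metric}

Let $k\ge2$ and let $N$, $g_l$, $w_l$ be as in \eqref{eq:L}. Suppose that $N$ carries a metric $h_0$ for which the $g_l$ are represented by conformal embeddings $\sigma_l:\Sp^k\to N$ with disjoint images. Norms without a subscript refer to $h_0$. For a small $r_0>0$, the images have disjoint closed tubular neighbourhoods $D_l$ of radius $3r_0$. Let $V_l$ be the open ones of radius $r_0$, and put $D=\bigcup D_l$, $V=\bigcup V_l$. Let $\pi_l:D_l\to\Sp^k$ be the nearest point projection followed by $\sigma_l^{-1}$.

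\begin{lemma}\label{lem:metric}
For every $\Lambda>0$ there is a smooth function $a>0$ on $N$ such that:
\begin{enumerate}
\item[(1)] $a\ge\Lambda$ on $N\setminus V$;
\item[(2)] $w_l|j(\pi_l\circ u)|\le c_d\,a(u)|\nabla u|^k$ a.e.\ on $u^{-1}(V_l)$, for all $u\in W^{1,k}_{\rm loc}(\R^d;N)$;
\item[(3)] $\inf_{\mathcal C(P,z)}c_d\int a(u)|\nabla u|^k\le\alpha_{d-1}\mathbb L(P,z)$ for all points and charges.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\pi_l$ is a submersion, its coarea factor $J_l=\det(d\pi_l\,d\pi_l^*)^{1/2}$ is smooth and positive. Increase $\Lambda$ so that $\Lambda\ge w_lJ_l$ on $D_l$ for every $l$. Take $\chi_l\in C_c^\infty(V_l;[0,1])$ equal to $1$ on $\sigma_l(\Sp^k)$, and put
\[
a=\chi_lw_lJ_l+(1-\chi_l)\Lambda\ \text{ in }V_l,\qquad a=\Lambda\ \text{ in }N\setminus V.
\]
Then (1) holds. If $Q$ is the orthogonal projection onto the $k$-plane $(\ker d\pi_l)^\perp$, the inequality between geometric and arithmetic means gives $|j(\pi_l\circ u)|\le J_l(u)\,c_d|Q\nabla u|^k$. Since $a\ge w_lJ_l$ in $V_l$, this proves (2).

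Put $h=a^{2/k}h_0$, so that $|\nabla u|_h^k=a(u)|\nabla u|^k$. If $\sigma_l^*h_0$ is $\lambda^2$ times the round metric, then $J_l\circ\sigma_l=\lambda^{-k}$. Therefore $\sigma_l^*h$ is $w_l^{2/k}$ times the round metric.

Fix $q\in N$ and Lipschitz paths $\gamma_l:[0,1]\to N$ from $\sigma_l(p)$ to $q$. Extend $\sigma_l\circ\varphi_\varepsilon$ to the ball of radius $R$ by $\gamma_l(\log|\xi|/\log R)$. The added energy is $O((\log R)^{1-k})$, which tends to $0$ as $R\to\infty$ because $k\ge2$. After rescaling we obtain Lipschitz maps $\varphi^l:(B^k,\partial B^k)\to(N,q)$ of class $g_l$ with
\[
c_d\int_{B^k}|\nabla\varphi^l|_h^k\le w_l(\alpha_{d-1}+2\varepsilon).
\]
Take an embedded family admissible in \eqref{eq:L}. Insert the dipole built from $\varphi^{l(s)}$ in each $U_s$, and put $u=q$ elsewhere. This map has class $z_i$ around $P_i$. Near every other vertex it is $0$-homogeneous and of trivial class. There we replace it, in a ball of radius $r$, by a rescaled Lipschitz null-homotopy, at a cost $O(r)$. The resulting map belongs to $\mathcal C(P,z)$, and \eqref{eq:dip} gives (3).
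\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(c)]
Let $N=(\Sp^k)^{n-1}$ with the product metric. As generators take the $e_I$, $I\neq\emptyset$, with weights $|I|^\alpha$. The class $e_I$ is represented by the homothetic embedding which puts $y\in\Sp^k$ in the positions $i\in I$ and $p$ in the others. The group $SO(d)^{n-1}$ acts transitively by isometries, and $\dim N>2k$. By parametric transversality, generic translates $\sigma_I$ of these embeddings have disjoint images.

On $D_I$, the $i$-th coordinate projection ${\rm pr}_i:N\to\Sp^k$ is homotopic to $\pi_I$ if $i\in I$, and to the constant $p$ otherwise. By homotopy extension and smoothing, there are smooth maps $F_i:N\to\Sp^k$ homotopic to ${\rm pr}_i$ such that, on every $V_I$,
\[
F_i=\pi_I\ \text{ if }i\in I,\qquad F_i=p\ \text{ if }i\notin I .
\]
Let $a$ be given by Lemma \ref{lem:metric} with $\Lambda=\sum_i\|dF_i\|_\infty^k$. It does not depend on the points.

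Let $\bu\in H$ and $v_i=F_i\circ\bu$. The form $F_i^*{\rm vol}-{\rm pr}_i^*{\rm vol}$ is exact, so $\dv jv_i=\dv ju_i$ by (J3), and $\mathbf v\in H$. On $\bu^{-1}(V_I)$ the integrand of $\A(\mathbf v)$ is at most $|I|^\alpha|j(\pi_I\circ\bu)|$. Outside $\bu^{-1}(V)$ it is at most $\sum_i|jv_i|\le c_d\Lambda|\nabla\bu|^k$. By Proposition \ref{prop:slice} and Lemma \ref{lem:metric}(1),(2),
\[
\alpha_{d-1}\inf I_\alpha\le\A(\mathbf v)\le c_d\int a(\bu)|\nabla\bu|^k .
\]
Conversely, take $z_i=e_i$ for $i<n$ and $z_n=-\sum_{i<n}e_i$. Then $\mathcal C(P,z)\subset H$ by (J2), and $\mathbb L(P,z)\le\inf I_\alpha$ by (N2). Lemma \ref{lem:metric}(3) completes the proof.
\end{proof}

\subsection{General targets}

A general target has no coordinate projections. We replace them by maps with singularities, whose degrees will form relations among the generators. We keep the notation of Section \ref{sec:metric}.

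\begin{lemma}\label{lem:proj}
There are a compact set $Y\subset N\setminus D$, which is a finite complex of smooth simplices of codimension at least $k+1$, and locally Lipschitz maps $\rho_1,\dots,\rho_m:N\setminus Y\to\Sp^k$ such that:
\begin{enumerate}
\item[(1)] $\rho_l=\pi_l$ on $D_l$ and $\rho_l=p$ on $D\setminus D_l$;
\item[(2)] the local Lipschitz constant of $\rho_l$ is at most $C/\dist(\cdot,Y)$;
\item[(3)] $\sum_l\deg(\rho_l\circ f)\,g_l=[f]$ in $\pi_k(N)$ for every continuous $f:\Sp^k\to N\setminus Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth triangulation of $N$ in which $D$ is a subcomplex, and let $X$ be the union of $D$ and the $k$-skeleton. The maps prescribed in (1) extend continuously to $X$, since $\Sp^k$ is $(k-1)$-connected. Identify $\pi_k(N)$ with $H_k(N;\Z)$ by the Hurewicz theorem. With $\iota:X\to N$ the inclusion, consider the homomorphism
\[
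\Delta:H_k(X)\to H_k(N),\qquad\Delta(\gamma)=\iota_*\gamma-\sum_l\big((\rho_l)_*\gamma\big)\,g_l,
\]
where $(\rho_l)_*\gamma\in H_k(\Sp^k)=\Z$. We first modify the extensions so that $\Delta=0$.

By (1), $\Delta$ vanishes on the image of $H_k(D)$. Since $H_{k-1}(D)=0$, the exact sequence of the pair shows that $\Delta$ factors through $H_k(X,D)$. This group is the kernel of the simplicial boundary $C_k(X,D)\to C_{k-1}(X,D)$. The image of the boundary is free, so the kernel is a direct summand, and $\Delta$ extends to $C_k(X,D)$. For each oriented $k$-simplex $\Sigma\not\subset D$ write $\Delta(\Sigma)=\sum_ln_l(\Sigma)g_l$ with integers $n_l(\Sigma)$. Modify $\rho_l$ in the interior of $\Sigma$ by inserting a sphere of degree $n_l(\Sigma)$. This adds $\Delta(\gamma)$ to $\sum_l((\rho_l)_*\gamma)g_l$, so the new maps have $\Delta=0$. By uniform approximation relative to $D$, we may take them Lipschitz.

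In the barycentric subdivision, let $Y$ be the subcomplex spanned by the barycentres of the simplices not contained in $X$. These simplices have dimensions between $k+1$ and $\dim N$, so $\dim Y\le\dim N-k-1$. Every simplex of the subdivision is the join of a face in $X$ and a face in $Y$, one of which may be empty. The formula $tx+(1-t)y\mapsto x$, for $t>0$, defines a deformation retraction of $N\setminus Y$ onto $X$. Its local Lipschitz constant is at most $C/t\le C'/\dist(\cdot,Y)$. Composing the $\rho_l$ with this retraction gives (1) and (2), and (3) follows from $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\textbf{Step 1: choice of the metric.}
Since $\dim N>2k$, the $g_l$ are represented by smooth embeddings $\sigma_l$ with disjoint images. Choose a metric $h_0$ which makes them isometric. If $k=2$, we may instead start from any $h_0$ and reparametrize the $\sigma_l$ conformally, by the uniformization theorem. Let $Y$ and $\rho_l$ be given by Lemma \ref{lem:proj}.

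Embed $(N,h_0)$ isometrically in some $\R^L$, with nearest point projection $\Pi$. Let $\eta:N\to[0,1]$ be smooth, equal to $0$ on $V$ and to $1$ at distance at least $2r_0$ from the spheres. For $b$ in a small ball $\mathcal B\subset\R^L$ centred at the origin, put
\[
\Phi_b(y)=\Pi(y+\eta(y)b).
\]
These maps are uniformly Lipschitz, homotopic to the identity, and equal to it on $V$. We take $\mathcal B$ so small that $\Phi_b(y)\in D$ whenever $\eta(y)<1$. If $\eta(y)=1$, then $b\mapsto\Phi_b(y)$ is a submersion, and the coarea formula for $\Pi$ gives
\[
\int_{\mathcal B}\dist(\Phi_b(y),Y)^{-k}\,db\le C\int_N\dist(\cdot,Y)^{-k}<\infty,
\]
because $Y$ has codimension at least $k+1$. Since also $\dist(D,Y)>0$, Lemma \ref{lem:proj}(2) yields a constant $\Lambda$ such that
\begin{equation}\label{eq:avg}
\frac1{|\mathcal B|}\int_{\mathcal B}\sum_lw_l\,{\rm lip}(\rho_l\circ\Phi_b)(y)^k\,db\le\Lambda\qquad\text{for all }y\in N,
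\end{equation}
where ${\rm lip}$ is the local Lipschitz constant. Take $a$ from Lemma \ref{lem:metric} with this $\Lambda$, and set $h=a^{2/k}h_0$. The upper bound is Lemma \ref{lem:metric}(3). It remains to bound from below the energy of a map $u\in\mathcal C(P,z)$.

\textbf{Step 2: regularization.}
Mollify $u$ with a partition of unity on $\R^d\setminus\{P_1,\dots,P_n\}$ and compose with $\Pi$. This approximates $u$, uniformly and in energy, by maps of $\mathcal C(P,z)$ which are smooth away from the $P_i$. For such a map, finiteness of the energy gives arbitrarily small radii $r$ for which $r\int_{\partial B_r(P_i)}|\nabla u|^k$ is arbitrarily small for all $i$. Up to a constant, this quantity bounds the energy of the $0$-homogeneous extension to $B_r(P_i)$. We may therefore assume that $u$ is $0$-homogeneous in small disjoint balls $B_r(P_i)$, and smooth up to the boundary outside them.

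\textbf{Step 3: construction of a network.}
The map $b\mapsto\Phi_b(y)$ is a submersion wherever its value lies in $Y$. By parametric transversality, for a.e.\ $b$ the map $\Phi_b\circ u$ avoids $Y$ on the spheres $\partial B_r(P_i)$ and near infinity, and is transverse to all open simplices of $Y$ outside the balls. These simplices have codimension at least $d$, so $Z_b=(\Phi_b\circ u)^{-1}(Y)$ is finite.

The maps $v_l^b=\rho_l\circ\Phi_b\circ u$ are constant near infinity and locally Lipschitz outside $Z_b\cup\{P_1,\dots,P_n\}$. By \eqref{eq:avg} and Fubini's theorem, they belong to $W^{1,k}_{\rm loc}$ for a.e.\ $b$. Test (J2) with $1$-Lipschitz functions and apply Kantorovich duality, as in \cite{BCL}. This gives finite families $\mathcal S_l$ of oriented segments with
\[
\sum_{s\in\mathcal S_l}(\delta_{A_s}-\delta_{B_s})=\sum_x\deg(v_l^b,x)\delta_x,\qquad
\alpha_{d-1}\sum_{s\in\mathcal S_l}|s|\le\int|jv_l^b| .
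\]
By Lemma \ref{lem:proj}(3), $\sum_l\deg(v_l^b,x)g_l$ is the class of $\Phi_b\circ u$ around $x$. This class is $z_i$ at $P_i$. It is $0$ at the points of $Z_b$, where $\Phi_b\circ u$ is continuous. Hence the union of the families $\mathcal S_l$, each labelled by its index, is admissible in \eqref{eq:L}, and
\begin{equation}\label{eq:low}
\alpha_{d-1}\mathbb L(P,z)\le\int_{\R^d}\sum_lw_l|jv_l^b|\,dx\qquad\text{for a.e.\ }b\in\mathcal B.
\end{equation}

\textbf{Step 4: averaging.}
On $u^{-1}(V_l)$ the integrand in \eqref{eq:low} equals $w_l|j(\pi_l\circ u)|$ for every $b$, and so is at most $c_d\,a(u)|\nabla u|^k$. Outside $u^{-1}(V)$, by (J1) and \eqref{eq:avg}, its mean over $b$ is at most $c_d\Lambda|\nabla u|^k\le c_d\,a(u)|\nabla u|^k$. Averaging \eqref{eq:low} gives $\alpha_{d-1}\mathbb L(P,z)\le c_d\int|\nabla u|_h^k$.
\end{proof}

\subsection{Half dipoles}

\begin{proof}[Proof of Theorem \ref{thm3}]
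\textbf{Step 1: the configuration.}
Write $x=(x',x'')\in\R^2\times\R^{d-2}$. Place the configuration of Proposition \ref{prop:gap} in the plane $\{x''=0\}$. Call its sources $P_2,\dots,P_{n-1}$ and its sink $P_n$, and add a further source $P_1$ close to $P_n$. Discarding the first arc and projecting onto the plane shows that $\inf\M\ge c(Z;\{P\})$. We thus have a planar double network, which we may take embedded and with nonempty labels $I_s\subset\{2,\dots,n-1\}$, such that
\begin{equation}\label{eq:strict}
\tfrac12\sum_s|I_s|^\alpha|s|+|P_1-P_n|<\inf\M .
\end{equation}
Take $\delta$ so small that the closed pencils meet only at vertices, and that every point of $U_s$ is closer to $s$ than to any other edge.

\textbf{Step 2: the components $u_i$ for $i\ge2$.}
Let $\Gamma_i$ be the union of the edges with $i\in I_s$. By \eqref{eq:double}, all its vertices have even degree. We can therefore give signs to the components of $\R^2\setminus\Gamma_i$ so that the two sides of each edge have opposite signs and the unbounded component is positive. Let $f_i$ be the distance from $\Gamma_i$ in $\R^2$, with these signs, and put
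\[
G_i(x)=(f_i(x'),x'')\in\R^k .
\]
This map is Lipschitz and $|G_i|=\dist(\cdot,\Gamma_i)$. In the pencil of an edge of $\Gamma_i$ it equals $x^\perp$, written in some orthonormal coordinates. The maps
\[
\varphi_\pm(\xi)=\frac{(2\xi,\ \pm(1-|\xi|^2))}{1+|\xi|^2}
\]
send $B^k$ conformally onto the two hemispheres. They equal $(\xi,0)$ on $\partial B^k$, their Jacobians have opposite signs, and
\[
c_d|\nabla\varphi_\pm|^k=|J\varphi_\pm|=\Big(\frac2{1+|\xi|^2}\Big)^k,\qquad\int_{B^k}|J\varphi_\pm|=\frac{\alpha_{d-1}}2 .
\]
Define
\[
u_i=\varphi_\pm\big(G_i/r(t)\big)\ \text{ in }U_s\ \text{ if }i\in I_s,\qquad u_i=\big(G_i/|G_i|,\,0\big)\ \text{ elsewhere}.
\]
In each pencil we choose the sign for which $ju_i$ has positive component along $s$.

To make $u_i$ constant near infinity, replace $G_i$ by $\chi G_i+(1-\chi)(1,0,\dots,0)$, where $\chi\in C^\infty_c(\R^d;[0,1])$ equals $1$ on a ball centred at $0$ containing all the pencils. This creates no zeros, since $f_i>0$ on the part of the plane outside that ball. Now $u_i$ is locally Lipschitz away from the vertices, and $|\nabla u_i|$ is at most a constant divided by the distance from them. Hence $u_i\in W^{1,k}_{\rm loc}$.

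Outside the pencils of $\Gamma_i$, the map $u_i$ takes values in the equator, so $ju_i=0$. In $U_s$, formula \eqref{eq:flux} and the radial symmetry of $|J\varphi_\pm|$ show that $ju_i$ is the same field for all $i\in I_s$, and that
\[
\dv(\mathbf 1_{U_s}ju_i)=\tfrac12\alpha_{d-1}(\delta_{A_s}-\delta_{B_s}).
\]
By \eqref{eq:double}, $u_i\in H_i$.

\textbf{Step 3: the energy.}
Let $u_1\in H_1$ be the dipole built from $\varphi_\varepsilon$ in a pencil $U'$ around $[P_1,P_n]$, with aperture $\delta'$. We estimate \eqref{eq:E0} by choosing partitions as follows. In $U'$ we use singletons. In $U_s\setminus\overline{U'}$ we use $I_s$ and its complement. Outside all the pencils we use a single block. In the last two cases, the block containing the index $1$ consists of components with zero pre-Jacobian, and it contributes nothing because $u_1$ is constant there. By \eqref{eq:dip},
\begin{align*}
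\E_0(\bu)\le{}&(1+\delta^2)^{k/2}\,\frac{\alpha_{d-1}}2\sum_s|I_s|^\alpha|s|\\
&+(1+\delta'^2)^{k/2}(\alpha_{d-1}+\varepsilon)|P_1-P_n|+c_d\sum_{i\ge2}\int_{U'}|\nabla u_i|^k .
\end{align*}
For fixed $\delta$, the last term tends to $0$ with $\delta'$. By \eqref{eq:strict} we can choose the parameters so that $\E_0(\bu)<\alpha_{d-1}\inf\M$.

\textbf{Step 4: openness.}
If the points $P_i'\in\R^d$ are close to the $P_i$, there is a diffeomorphism $\Phi$ with $\Phi(P_i')=P_i$ which is $C^1$-close to the identity and equal to it outside a ball. Then $\bu\circ\Phi$ is admissible for the new points. The field $j(u_i\circ\Phi)$ is obtained from $(ju_i)\circ\Phi$ by a matrix independent of $i$, so the admissible partitions are preserved. Hence $\E_0(\bu\circ\Phi)\le(1+o(1))\E_0(\bu)$. Since $\inf\M$ is continuous in the points, the strict inequality persists. The assertion on calibrations now follows from \cite[Theorem 1]{BLMO}.
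\end{proof}

\begin{remark}
The failure in Theorem \ref{thm3} persists for coercive energies. For small $t>0$, the same maps show that \eqref{eq:main} fails for $(1-t)\E_0+t\E_*$, which is suitably related and controls $\int|\nabla\bu|^k$.

Two questions are not settled here. The first is whether Theorem \ref{thm1}(c) holds for $d=2$ or $n=3$: our construction needs $k\ge2$ to join the spheres at no cost, and $n\ge4$ to make them disjoint. The second is whether \eqref{eq:main} holds, for $d\ge3$, for the larger variant of \eqref{eq:E0} in which $u_I$ is the component of the block with the largest gradient.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABO} G. Alberti, S. Baldo, G. Orlandi, Functions with prescribed singularities, \emph{J. Eur. Math. Soc.} 5 (2003), 275--311.
\bibitem{ABL} F. Almgren, W. Browder, E. H. Lieb, Co-area, liquid crystals, and minimal surfaces, in \emph{Partial Differential Equations (Tianjin, 1986)}, Lecture Notes in Math. 1306, Springer, 1988, 1--22.
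\bibitem{BB} I. Babenko, F. Balacheff, Sur la forme de la boule unit\'e de la norme stable unidimensionnelle, \emph{Manuscripta Math.} 119 (2006), 347--358.
\bibitem{BLMO} S. Baldo, V. P. C. Le, A. Massaccesi, G. Orlandi, Energy minimizing maps with prescribed singularities and Gilbert-Steiner optimal networks, \emph{Math. Eng.} 5 (2023), no. 4, 1--19; arXiv:2112.12511.
\bibitem{BO} M. Bonafini, \'E. Oudet, A convex approach to the Gilbert--Steiner problem, arXiv:1810.05417.
\bibitem{BCL} H. Brezis, J.-M. Coron, E. H. Lieb, Harmonic maps with defects, \emph{Comm. Math. Phys.} 107 (1986), 649--705.
\bibitem{CO} G. Canevari, G. Orlandi, Topological point singularities of manifold-valued maps and approximability by smooth maps, arXiv:2605.28622.
\bibitem{CP} M. Carioni, A. Pluda, On different notions of calibrations for minimal partitions and minimal networks in $\R^2$, arXiv:1805.11397.
\bibitem{DT} G. Dal Maso, R. Toader, A model for the quasi-static growth of brittle fractures: existence and approximation results, \emph{Arch. Ration. Mech. Anal.} 162 (2002), 101--135.
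\bibitem{Haj} P. Haj\l asz, Approximation of Sobolev mappings, \emph{Nonlinear Anal.} 22 (1994), 1579--1591.
\bibitem{HKL} R. Hardt, D. Kinderlehrer, F.-H. Lin, Existence and partial regularity of static liquid crystal configurations, \emph{Comm. Math. Phys.} 105 (1986), 547--570.
\bibitem{MM1} A. Marchese, A. Massaccesi, The Steiner tree problem revisited through rectifiable $G$-currents, \emph{Adv. Calc. Var.} 9 (2016), 19--39.
\bibitem{MM2} A. Marchese, A. Massaccesi, An optimal irrigation network with infinitely many branching points, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 543--561.
\bibitem{Meg} N. Megiddo, Cost allocation for Steiner trees, \emph{Networks} 8 (1978), 1--6.
\bibitem{PR} M. R. Pakzad, T. Rivi\`ere, Weak density of smooth maps for the Dirichlet energy between manifolds, \emph{Geom. Funct. Anal.} 13 (2003), 223--257.
\bibitem{Zh} Y. Zhang, On extending calibration pairs, arXiv:1511.03953.
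\end{thebibliography}
\end{document}
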